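\documentclass[a4paper,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Conjugate gradients with unbounded nonlinear operators]{Convergence and failure of conjugate gradient methods with unbounded nonlinear operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

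\begin{abstract}
We study conjugate gradient methods applied to nonlinear elliptic problems in exact arithmetic, with neither discretisation nor preconditioning. For an explicit, analytic, uniformly convex functional on the circle, we show that the Fletcher--Reeves and Polak--Ribi\`ere methods with exact line search fail to converge from a dense set of mean-zero trigonometric polynomials. So does exact minimisation over the span of all past residuals. We then show that convergence is restored by minimising over the span of the initial time derivatives of the gradient flow, which for linear problems is again the usual method. For scalar, uniformly convex variational integrals of quadratic growth on the torus, analytic in the unknown and its gradient, this method converges for all data in a Denjoy--Carleman class if and only if the class is quasi-analytic. No smallness is required, and for analytic data the error decays faster than any power of the number of steps. The proof rests on a quantitative Krylov solvability theorem for unbounded nonlinear operators on Hilbert space.
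\end{abstract}

\maketitle

\section{Introduction}

This work is about the convergence of the conjugate gradient method for an equation
\begin{equation}\label{eq:problem}
F(f)=0\,,
\end{equation}
where $F$ is the gradient of a convex functional $E$ on a Hilbert space, and is both \emph{unbounded} and \emph{nonlinear}. The model is the Euler--Lagrange operator of a variational integral.

When $F(u)=Au-g$ with $A=A^*\geq0$, the method \cite{HS} starts from a guess $f^{[0]}$ with residual $r_0=F(f^{[0]})$, and its $N$-th iterate minimises $E$ over
\begin{equation}\label{eq:linK}
f^{[0]}+\spn\{r_0,Ar_0,\dots,A^{N-1}r_0\}\,.
\end{equation}
For bounded $A$ the sharp convergence theory is due to Nemirovskiy and Polyak \cite{NP}. Caruso and Michelangeli \cite{CM} showed that boundedness can be traded for regularity of the data: the iterates converge if $g\in\mathrm{ran}\,A$ and $f^{[0]}$ are analytic vectors for $A$, and also under a quasi-analyticity condition. They asked which assumptions on the data are really needed. The underlying question, whether the solution lies in the closure of the union of the spaces \eqref{eq:linK}, is called Krylov solvability \cite{CM2,Car}. It is related to the theory of Stieltjes vectors \cite{Nus,MM}, and to Babin's representations of solutions of differential equations, including certain nonlinear ones, through iterates of the operator \cite{Bab}.

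For nonlinear $F$, the convergence theory of conjugate gradients in Hilbert space assumes that $F'$ is bounded \cite{Dan}; see \cite{WWM} for recent nonlinear Krylov methods in finite dimension. Differential operators are usually made bounded by preconditioning \cite{GT,Neu}, and the poor numerical performance of the plain $L^2$ gradient is well documented \cite{Neu}. The result of \cite{CM} suggests that with analytic data one might still have convergence. Its proof, however, relies on spectral measures and orthogonal polynomials, which have no nonlinear counterpart. We know of no earlier result that decides the question.

The answer turns out to depend on how \eqref{eq:linK} is generalised. In the linear case the Krylov subspace is the span of the residuals of the first $N$ iterates. It is also the span of the first $N$ derivatives at $t=0$ of the solution of $u'=-F(u)$, $u(0)=f^{[0]}$. For nonlinear $F$ these two spaces differ.

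The classical nonlinear methods use the first space, and we prove that they fail (Theorem \ref{thm:fail}). Consider
\begin{equation}\label{eq:Eeta}
E_\eta(u)=\int_{\T}\Big(\tfrac12u'^2+\tfrac12u^2+\eta\sqrt{1+u'^2}\Big)\ud x\,,\qquad\T=\R/2\pi\mathbb{Z}\,.
\end{equation}
For $\eta=0$, conjugate gradients reach the minimiser in finitely many steps from any trigonometric polynomial. For every small $\eta>0$, every $H^1$-neighbourhood of every mean-zero function contains a trigonometric polynomial whose iterates, under the usual methods with exact line search, never leave that neighbourhood.

Minimisation over the second space converges (Theorem \ref{thm:pde}). We prove this for scalar, uniformly convex integrals of quadratic growth on $\T^d$ that are analytic in $(u,\nabla u)$, such as \eqref{eq:Eeta}. The initial guess and the $x$-dependence may be arbitrary within a quasi-analytic Denjoy--Carleman class, and quasi-analyticity of the class is necessary. For analytic data the error is $O(N^{-a})$ for every $a$. Behind this is an abstract theorem on nonlinear Krylov solvability, with a rate (Theorem \ref{thm:abstract}).

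The Taylor series of the flow diverges in general. We show that the flow nevertheless extends to a complex disc tangent to the imaginary axis at $t=0$, and that the growth of the Taylor coefficients controls all derivatives on that disc. Such discs were obtained for the Navier--Stokes equations by Costin and Tanveer \cite{CT}. We then use a quantitative form of quasi-analyticity in a disc \cite{Kor}, derived by Bang's method \cite{Bang}. The use of derivatives along a path as a Galerkin basis goes back to the reduced basis technique \cite{NoP}, where each derivative requires solving a linear system. Here no linear system with $F'$ is solved to build the basis. The failure of the classical methods comes from a spike in $u'$, which the nonlinearity reproduces at each step on a much finer scale.

Section \ref{sec:setup} contains the definitions and statements. Section \ref{sec:tech} prepares the convergence proofs, which are completed in Section \ref{sec:proof}. Section \ref{sec:fail} treats the classical methods and can be read independently.

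\section{Set-up and main results}\label{sec:setup}

Let $\cH$ and $\cD$ be real Hilbert spaces, with $\cD$ densely and continuously embedded in $\cH$. We use the same symbols for their complexifications. Let $F:\cD\to\cH$ be real-analytic, meaning that near each point it extends to a bounded holomorphic map. A point $v\in\cD$ is \emph{admissible} if $F'(v)$, as an operator in $\cH$ with domain $\cD$, is self-adjoint and non-negative for some equivalent scalar product on $\cH$. This scalar product may depend on $v$.

Given $f^{[0]}\in\cD$, set $u_0:=f^{[0]}$ and
\begin{equation}\label{eq:uk}
u_{k+1}:=-\frac{\ud^k}{\ud t^k}\Big|_{t=0}F\Big(\sum_{j=0}^k\frac{t^j}{j!}u_j\Big)\,,\qquad k\geq0\,.
\end{equation}
We call $f^{[0]}$ \emph{$F$-smooth} if each of these vectors belongs to $\cD$, so that the recursion never stops. The \emph{nonlinear Krylov subspaces} are then
\[
\cK_N:=\spn\{u_1,\dots,u_N\}\,.
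\]
Thus $u_1=-F(u_0)$, $u_2=-F'(u_0)u_1$, and $u_3=-F'(u_0)u_2-F''(u_0)(u_1,u_1)$. If $F(u)=Au-g$, then $u_k=(-1)^kA^{k-1}r_0$ and we recover \eqref{eq:linK}.

A \emph{weight} is a sequence $(M_k)_{k\geq0}$ such that $M_0=1$ and $M_k/k!$ is non-decreasing and logarithmically convex.

\begin{theorem}\label{thm:abstract}
Let $f^{[0]}$ be $F$-smooth, with $\|u_k\|_\cD\leq C_0^k\Lambda_k$ for all $k\geq1$, where $C_0>0$ and $\Lambda$ is a weight. Put
\[
T_N:=\sum_{k=1}^N(\Lambda_{k-1}/\Lambda_k)^{1/2}\,.
\]
Assume that $u'=-F(u)$, $u(0)=f^{[0]}$ has a solution $u\in C^1([0,\infty);\cD)$ whose values are admissible.
\begin{itemize}
\item[(i)] For each compact $I\subset(0,\infty)$ there are $C,c>0$ such that
\[
\dist_\cD\big(u(t),f^{[0]}+\cK_N\big)\leq Ce^{-cT_N^2}\qquad(t\in I,\ N\geq1)\,.
\]
\item[(ii)] Assume also that $\|u'(t)\|_\cD$ decays exponentially and that $f:=\lim_{t\to\infty}u(t)$ is admissible. Then $F(f)=0$, and there are $C,c>0$ such that for all $t\geq1$ and $N\geq1$
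\begin{align}
\dist_\cD\big(u(t),f^{[0]}+\cK_N\big)&\leq Ce^{-cT_N^2/t}\,,\label{eq:longtime}\\
\dist_\cD\big(f,f^{[0]}+\cK_N\big)&\leq Ce^{-cT_N}\,.\label{eq:rate}
\end{align}
\end{itemize}
\end{theorem}

For variational integrals the assumptions on the flow can be verified. Let
\[
E(u)=\int_{\T^d}L(x,u,\nabla u)\,\ud x\,,\qquad F(u)=L_{y_0}(x,u,\nabla u)-\sum_{i=1}^d\partial_i\big(L_{y_i}(x,u,\nabla u)\big)\,,
\]
where $u$ is real-valued and $L(x,y)$, $y=(y_0,\dots,y_d)$, is smooth on $\T^d\times\R^{1+d}$. We assume that for some $\lambda>0$
\begin{equation}\label{eq:convex}
\lambda\,\mathrm{Id}\leq D_y^2L\leq\lambda^{-1}\mathrm{Id}\,,\qquad|D_xD_yL|\leq\lambda^{-1}(1+|y|)\,.
\end{equation}
Then $E$ has a unique minimiser $f\in H^1(\T^d)$. For smooth $f^{[0]}$ all the $u_k$ are smooth, and we define the \emph{conjugate gradient iterates}
\begin{equation}\label{eq:CG}
f^{[N]}:=\argmin_{h\in f^{[0]}+\cK_N}E(h)\,.
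\end{equation}
Given a weight $M$, we say that the data $(L,f^{[0]})$ are \emph{of class $M$} if, for $y$ in any bounded set, there is $C$ such that for all multi-indices
\begin{equation}\label{eq:class}
|\partial_x^\alpha\partial_y^\beta L|\leq C^{|\alpha|+|\beta|+1}M_{|\alpha|}\,\beta!\,,\qquad|\partial^\alpha f^{[0]}|\leq C^{|\alpha|+1}M_{|\alpha|}\,.
\end{equation}
The choice $M_n=n!$ gives real-analytic data.

\begin{theorem}\label{thm:pde}
Let $M$ be a weight.
\begin{itemize}
\item[(i)] Suppose $\sum_nM_{n-1}/M_n=\infty$. Then for all data of class $M$ satisfying \eqref{eq:convex}, the iterates \eqref{eq:CG} converge to $f$ in $H^1(\T^d)$. More precisely, for every $a>0$ there is $C_a$ such that
\[
\|f^{[N]}-f\|_{H^1}\leq C_a\exp\Big(-a\sum_{n=1}^N\frac{M_{n-1}}{M_n}\Big)\,.
\]
For real-analytic data the error is therefore $O(N^{-a})$ for every $a$.
\item[(ii)] Suppose $\sum_nM_{n-1}/M_n<\infty$. Then there are data of class $M$ satisfying \eqref{eq:convex} whose iterates do not converge to $f$.
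\end{itemize}
\end{theorem}

We turn to the classical methods. Denote their iterates by $h^{[N]}$, with $h^{[0]}=f^{[0]}$, and put $r_N:=F(h^{[N]})$. We consider two schemes.
\begin{itemize}
\item[(A)] $h^{[N+1]}$ minimises $E$ on $h^{[N]}+\R d_N$, where $d_0=-r_0$, $d_N=-r_N+\beta_Nd_{N-1}$, and the $\beta_N$ are any real numbers with
\[
|\beta_N|\leq2\big(1+\|r_N\|_{L^2}^2/\|r_{N-1}\|_{L^2}^2\big)\,.
\]
\item[(B)] $h^{[N+1]}$ minimises $E$ on $f^{[0]}+\spn\{r_0,\dots,r_N\}$.
\end{itemize}
Scheme (A) contains steepest descent and the rules of Fletcher--Reeves \cite{FR} and Polak--Ribi\`ere \cite{PR}. It also contains those of Dai--Yuan and Hestenes--Stiefel, which reduce to these two under exact line search. Scheme (B) keeps all past residuals.

\begin{theorem}\label{thm:fail}
There is $\eta_0>0$ such that the following holds for $E=E_\eta$, $0<\eta\leq\eta_0$. For every $\bar u\in H^1(\T)$ with mean zero and every $\eps>0$ there is a mean-zero trigonometric polynomial $f^{[0]}$ such that every sequence generated from $f^{[0]}$ by \textup{(A)} or \textup{(B)} satisfies
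\[
\sup_{N\geq0}\|h^{[N]}-\bar u\|_{H^1}<\eps\,.
\]
If $\eps<\|\bar u\|_{H^1}$, these sequences stay away from the minimiser $f=0$.
\end{theorem}

\begin{remark}
The functional $E_\eta$ is analytic and satisfies \eqref{eq:convex}. So from the same initial guesses the iterates \eqref{eq:CG} converge faster than any power of $N$.
\end{remark}

\begin{remark}
Let $F(u)=Au-g$ with $A=A^*\geq0$ and $g\in\mathrm{ran}\,A$. The flow converges to a solution in the graph norm, so Theorem \ref{thm:abstract}(i) gives convergence of the usual method in the energy semi-norm when $T_N\to\infty$. This linear statement is also within reach of \cite{Nus,MM}. Analytic vectors correspond to $\Lambda_k=k!$. Tests 2a and 2b of \cite{CM}, which lie outside the theorem proved there, correspond to $\Lambda_k=k!^2$.
\end{remark}

\section{Intermediate technical facts}\label{sec:tech}

We first solve the flow in complex time. For $\re z>0$ set
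\[
K(z):=\frac{|z|}{\re z}+|z|\,.
\]
For a function $w$ on the segment $[0,z]$ with values in $X=\cH$ or $X=\cD$, set
\[
[w]^X_{z,\mu}:=\Big(\int_0^1e^{-2\mu s}\|w(sz)\|_X^2\,\ud s\Big)^{1/2},\qquad\mu\geq0\,.
\]
The spaces $L^2(X)$ and $H^1(X)$ refer to this segment, and primes denote derivatives in $t=sz$.

\begin{lemma}\label{lem:linear}
Let $B=B^*\geq0$ have domain $\cD$, endowed with the graph norm. For $h\in L^2(\cH)$ put $\cJ h(t):=\int_0^te^{-(t-t')B}h(t')\,\ud t'$. Then
\[
[\cJ h]^\cD_{z,\mu}\leq K(z)\,[h]^\cH_{z,\mu}\,.
\]
If $h$ is constant, then $\|\cJ h(t)\|_\cD\leq(2+|t|)\|h\|_\cH$. For $y_0\in\cD$, the only solution in $L^2(\cD)\cap H^1(\cH)$ of $y'+By=h$, $y(0)=y_0$ is $e^{-tB}y_0+\cJ h$.
\end{lemma}

\begin{proof}
Diagonalise $B$. At a spectral value $\xi\geq0$, the operators $\cJ$ and $B\cJ$ are convolutions in $s$ with $ze^{-sz\xi}$ and $z\xi e^{-sz\xi}$. These kernels have $L^1(0,1)$-norms at most $|z|$ and $|z|/\re z$, and the factor $e^{-\mu s}$ only decreases them. Young's inequality gives the first claim. For constant $h$ one has $B\cJ h=(1-e^{-tB})h$. The last claim is Duhamel's formula.
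\end{proof}

\begin{lemma}\label{lem:exist}
For each admissible $v$ there are $\eps,C>0$ with the following property. Let $a\in\cD$ with $F(a)\in\cD$, and let
\[
\Omega:=\big\{z:\re z>0,\ K(z)\big(\|a-v\|_\cD+|z|\,\|F(a)\|_\cD\big)<\eps\big\}\,.
\]
There is a holomorphic $U:\Omega\to\cD$ such that $U'=-F(U)$ and
\[
[U']^\cD_{z,0}\leq C\|F(a)\|_\cD\,,\qquad U(z)=a+\int_0^zU'\,\ud t\qquad(z\in\Omega)\,.
\]
On $\Omega\cap\R$ it agrees with any solution in $C^1([0,\infty);\cD)$ starting at $a$.
\end{lemma}

\begin{proof}
Passing to equivalent norms, we may apply Lemma \ref{lem:linear} to $B=F'(v)$. Put $w_*=-F(a)$. Note that $z\in\Omega$ implies $(0,z]\subset\Omega$. Let $\mathcal X$ be the set of holomorphic $w:\Omega\to\cD$ with $\sup_z[w]^\cD_{z,0}\leq2\|w_*\|_\cD$, and put $U_w(z)=a+\int_0^zw\,\ud t$. A Cauchy sequence for the norm $\sup_z[\,\cdot\,]^\cD_{z,0}$ has locally uniformly convergent primitives, hence converges locally uniformly. So $\mathcal X$ is complete. On $[0,z]$ we have
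\begin{equation}\label{eq:close}
\|U_w-v\|_\cD\leq2\eps/K(z)\,,\qquad\|U_w-U_{\tilde w}\|_\cD\leq|z|\,[w-\tilde w]^\cD_{z,0}\,.
\end{equation}
For small $\eps$ we can therefore define
\[
\Phi w:=e^{-tB}w_*+\cJ h\,,\qquad h:=(B-F'(U_w))w\,.
\]
The formula $\cJ h(z)=z\int_0^1e^{-(1-s)zB}h(sz)\,\ud s$ shows that $\cJ h$ is holomorphic with values in $\cH$. Since $\cJ h=(1+B)^{-1}(h+\cJ h-(\cJ h)')$, it is holomorphic with values in $\cD$. As $F'$ is Lipschitz near $v$, Lemma \ref{lem:linear} and \eqref{eq:close} give
\[
[\Phi w]^\cD_{z,0}\leq(1+C\eps)\|w_*\|_\cD\,,\qquad[\Phi w-\Phi\tilde w]^\cD_{z,0}\leq C\eps\,[w-\tilde w]^\cD_{z,0}\,.
\]
So for small $\eps$ there is a fixed point $w\in\mathcal X$. With $U=U_w$ we have $w'+F'(U)w=0$. Thus $w+F(U)$ is constant along rays, and it tends to $0$ at the origin.

Let $\tilde U$ be a solution as in the statement, and suppose $\tilde U=U$ on $[0,t_0]$, where $t_0\geq0$ and points slightly larger than $t_0$ lie in $\Omega$. For such a point $z$ close to $t_0$, both solutions stay within $3\eps/K(z)$ of $v$ on $[0,z]$. Lemma \ref{lem:linear} gives $[U-\tilde U]^\cD_{z,0}\leq C\eps\,[U-\tilde U]^\cD_{z,0}$. Hence they agree on $[0,z]$, and by continuation on $\Omega\cap\R$.
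\end{proof}

Let $D_\tau:=\{z:|z|^2<\tau\re z\}$ be the open disc with diameter $(0,\tau)$. If $\tau\leq1$, then
\begin{equation}\label{eq:disc}
|z|\leq1\,,\qquad|z|K(z)\leq2\tau\qquad(z\in D_\tau)\,.
\end{equation}
So Lemma \ref{lem:exist} with $a=v=f^{[0]}$ extends the flow to $D_\tau$ for small $\tau$. The main estimate of this section bounds its derivatives uniformly, although $K$ is unbounded on $D_\tau$.

\begin{lemma}\label{lem:disc}
Under the assumptions of Theorem \ref{thm:abstract} there are $\tau,C>0$ such that for all $z\in D_\tau$ and $k\geq0$
\[
\|U^{(k)}(z)\|_\cD\leq C^{k+1}\Lambda_{k+2}\,,\qquad\lim_{s\downarrow0}\|U^{(k)}(sz)-u_k\|_\cD=0\,.
\]
\end{lemma}

\begin{proof}
Let $B=F'(u_0)$ and use the norms of Lemma \ref{lem:linear}. Fix $z\in D_\tau$ and drop it from the brackets. Constants will be independent of $z$, of $k$, and of small $\tau$. Put $w_k=U^{(k)}$. By Lemma \ref{lem:exist} and Cauchy's estimates, on $[0,z]$
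\begin{equation}\label{eq:basic}
[w_1]^\cD_0\leq C\,,\qquad\|B-F'(U)\|\leq C|z|\,,\qquad\|F^{(j)}(U)\|\leq C^jj!\quad(j\geq1)\,.
\end{equation}
For $k\geq1$ the chain rule gives $w_{k+1}+F'(U)w_k+R_k=0$, where
\begin{equation}\label{eq:Rk}
R_k=k!\sum_{j=2}^k\frac1{j!}\sum_{\substack{i_1+\dots+i_j=k\\ i_1,\dots,i_j\geq1}}F^{(j)}(U)\Big(\frac{w_{i_1}}{i_1!},\dots,\frac{w_{i_j}}{i_j!}\Big)\,.
\end{equation}
By \eqref{eq:uk}, the same identities hold with each $w_i$ replaced by $u_i$.

\emph{Step 1: $w_k\in H^1(\cD)$ and $w_k(0)=u_k$.} This holds for $k=0$. Assume it for all indices below $k$. Then $R_k\in H^1(\cH)$ and $R_k(0)=-u_{k+1}-Bu_k$. Moreover $w_k\in L^2(\cD)\cap H^1(\cH)$, and $w_k(0)=u_k$ because $w_k$ is a continuous $\cH$-valued function of $w_0,\dots,w_{k-1}$. Consider the following equation for $y\in L^2(\cD)$, in which $Y=u_k+\int_0^ty$:
\[
y=e^{-tB}u_{k+1}+\cJ\big((B-F'(U))y-F''(U)(w_1,Y)-R_k'\big)\,.
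\]
By \eqref{eq:disc} and \eqref{eq:basic}, the part of the right-hand side that is linear in $y$ has norm at most $C\tau\leq\frac12$. So a solution exists. The function $y+F'(U)Y+R_k$ has zero derivative and vanishes at $0$. Thus $Y$ and $w_k$ solve the same linear initial value problem, and $Y-w_k=\cJ((B-F'(U))(Y-w_k))$. This forces $w_k=Y\in H^1(\cD)$.

\emph{Step 2: a recursive inequality.} For $k\geq1$ define the finite numbers
\[
x_k:=\frac{\|u_k\|_\cD+[w_{k+1}]^\cD_k}{k!}\,.
\]
Then $\|w_k(sz)\|_\cD\leq e^{ks}k!\,x_k$ for $0\leq s\leq1$. For $n\geq2$ write
\[
w_n=e^{-tB}u_n-\cJ\big(R_n(0)\big)+\cJ\big((B-F'(U))w_n\big)-\cJ\big(R_n-R_n(0)\big)\,.
\]
The second term has a constant source and so carries no factor $K(z)$. The third can be absorbed into the left-hand side. Hence
\begin{equation}\label{eq:wn}
[w_n]^\cD_n\leq C^n\Lambda_{n+1}+2K(z)\,[R_n-R_n(0)]^\cH_n\,.
\end{equation}
For $n=2$ we have $\|R_2'\|_\cH\leq C(\|w_1\|_\cD^3+\|w_1\|_\cD\|w_2\|_\cD)$, whose integral in $s$ is at most $Cx_1$ by \eqref{eq:basic}. So \eqref{eq:wn} gives $x_1\leq C+C\tau x_1$, and $x_1\leq C$ for small $\tau$.

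For general $n$, Young's inequality gives $[R_n-R_n(0)]^\cH_n\leq|z|n^{-1}[R_n']^\cH_n$. Differentiate \eqref{eq:Rk}. In each term, estimate the newly differentiated factor in weighted $L^2$ and the others pointwise. This yields, for some constant $b$,
\[
[R_n']^\cH_n\leq n!\sum_{j=2}^nb^j\sum_{i_1+\dots+i_j=n}x_{i_1}\cdots x_{i_j}\,.
\]
Put $\ell_k=\Lambda_k/k!$ and $p_k=\ell_{k+3}/\ell_3$. Taking $n=k+1$ in \eqref{eq:wn} and using $[\,\cdot\,]_k\leq e[\,\cdot\,]_{k+1}$, we obtain
\begin{equation}\label{eq:rec}
x_k\leq C_1^kp_{k-1}+4e\tau\sum_{j=2}^{k+1}b^j\sum_{i_1+\dots+i_j=k+1}x_{i_1}\cdots x_{i_j}\,.
\end{equation}

\emph{Step 3: summation.} The sequence $p$ is non-decreasing, and $p_ip_j\leq p_{i+j}$ by logarithmic convexity. In the last sum of \eqref{eq:rec}, therefore, $p_{i_1-1}\cdots p_{i_j-1}\leq p_{k-1}$, and all indices are at most $k$. So the polynomial $X_n(\rho):=\sum_{k=1}^nx_k\rho^{k-1}/p_{k-1}$ satisfies
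\[
X_n(0)\leq C_2\,,\qquad X_n(\rho)\leq C_2+4e\tau\sum_{j\geq2}b^j\rho^{j-2}X_n(\rho)^j\quad\Big(0\leq\rho\leq\frac1{2C_1}\Big)\,,
\]
with $C_2$ independent of $n$. Let $\rho_0=\min\{1/(2C_1),1/(4bC_2)\}$ and take $\tau<1/(32eb^2C_2)$. Then $X_n(\rho)=2C_2$ is impossible for $\rho\leq\rho_0$. By continuity $X_n(\rho_0)<2C_2$ for all $n$. Thus $x_k\leq C^k\ell_{k+2}$, and $\|w_k(z)\|_\cD\leq e^kk!\,x_k$ gives the claim.
\end{proof}

The next lemma shows that high-order vanishing at the boundary point $0$ forces smallness inside the disc.

\begin{lemma}\label{lem:qa}
Let $\Lambda$ be a weight and $\tau,C_0>0$. There are $C,c>0$ and a disc $D'\subset D_\tau$ with real centre such that the following holds. If $h$ is holomorphic in $D_\tau$, $|h^{(k)}|\leq C_0^{k+1}\Lambda_{k+2}$ for all $k$, and $h^{(k)}(0)=0$ for $k\leq N$, then $|h|\leq Ce^{-cT_N^2}$ on $D'$.
\end{lemma}

\begin{proof}
All derivatives of $h$ extend continuously to the closed disc. Write $h(\frac\tau2(1-\zeta))=\sum_na_n\zeta^n$. Then $n^k|a_n|\leq C^{k+1}\Lambda_{k+2}$. For $n\geq2k$ this is Cauchy's estimate for the $k$-th derivative, and for $n<2k$ it follows from $k!\leq\Lambda_k$. Hence
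\[
\sum_nn^k|a_n|\leq C^{k+1}\Lambda_{k+4}=:Q_{2k}\,,\qquad\sum_nn^ka_n=0\quad(k\leq N)\,.
\]
Set $Q_{2k+1}=(Q_{2k}Q_{2k+2})^{1/2}$ and $W(s)=\sum_na_n\cos(s\sqrt n)$. Then $|W^{(j)}|\leq Q_j$ on $\R$, and $W^{(j)}(0)=0$ for $j\leq2N$. The ratios $q_j=Q_{j+1}/Q_j$ are non-decreasing. Since $\Lambda_k\geq k\Lambda_{k-1}$, we have $T_N\leq2\sqrt N$ and
\begin{equation}\label{eq:qj}
\sum_{j=0}^m\frac1{q_j}\leq C\sqrt{m+1}\,,\qquad\sum_{j=0}^{2N}\frac1{q_j}\geq c(T_N-4)\,.
\end{equation}

We now argue as in \cite{Bang}. Say that $s$ has level $m$ if $|W^{(j)}(s)|\leq2^{j-m}Q_j$ for all $j\leq m$. In that case Taylor's formula gives, for $j\leq m$ and $|\sigma|\leq1/(4q_m)$,
\[
|W^{(j)}(s+\sigma)|\leq\sum_{i=0}^{m-j}2^{j+i-m}Q_{j+i}\frac{|\sigma|^i}{i!}\leq2^{j-m}Q_j\,e^{1/2}\,.
\]
So $s+\sigma$ has level $m-1$. The origin has level $2N$, whence
\[
|W(s)|\leq2^{-m}Q_0\qquad\text{for}\quad|s|\leq\frac14\sum_{j=m+1}^{2N}\frac1{q_j}\,.
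\]
We may assume that $T_N$ is large. Take $m=\lfloor c_1T_N^2\rfloor$ with $c_1$ small. By \eqref{eq:qj}, $|W(s)|\leq Ce^{-cT_N^2}$ for $|s|\leq cT_N$. For $|y-1|\leq\frac12$ it follows that
\[
h\big(\tfrac\tau2(1-e^{-y})\big)=\frac1{\sqrt{4\pi y}}\int_\R e^{-s^2/4y}\,W(s)\,\ud s=O\big(e^{-cT_N^2}\big)\,.
\]
These points cover a disc centred at $\frac\tau2(1-e^{-1})$.
\end{proof}

Last, we estimate the vectors $u_k$ for a variational integral.

\begin{lemma}\label{lem:major}
For data of class $M$ there is $C$ such that $|\partial^\alpha u_k|\leq C^{k+|\alpha|}M_{2k+|\alpha|}$ for all $k\geq1$ and all $\alpha$.
\end{lemma}

\begin{proof}
Write $F(u)=-G(x,Ju)$, where $Ju=(\partial^\alpha u)_{|\alpha|\leq2}$ has $p$ components. We work with formal Taylor series at a point $x_0$, with constants independent of $x_0$. The symbol $\ll$ denotes coefficientwise majorisation. Let $m_n=M_n/n!$ and, following \cite{Lax}, put
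\[
\phi(\xi)=c_0\sum_{n\geq0}\frac{m_{n+2}}{m_2}\,\frac{\xi^n}{(n+1)^2}\,,\qquad\xi=\rho\sum_{i=1}^d(x_i-x_{0,i})\,.
\]
For small $c_0\leq1$, logarithmic convexity gives $\phi^2\ll\phi$. Let $\psi''=\phi$ with $\psi(0)=\psi'(0)=0$. Then $\psi'\ll4\phi$ and $\psi\ll16\phi$.

Expand $G(x,Y)=\sum_\beta G_\beta(x)(Y-Ju_0(x_0))^\beta$. By \eqref{eq:class}, $|\partial^\alpha G_\beta|\leq C^{|\alpha|+|\beta|+1}M_{|\alpha|+2}$. So there is $b$ such that $G_\beta\ll b^{|\beta|+1}\phi$ for all large $\rho$. Put $\eps=1/(4b)$ and fix $\rho\geq4$ so large that also $Ju_0-Ju_0(x_0)\ll\eps\phi$ in each component.

Let $H=\sum_k\frac{(\theta t)^k}{k!}\partial_\xi^{2k}$ with $\theta=2^pb\rho^2/\eps$, and set $\Phi=H\phi$ and $V=\eps\rho^{-2}H\psi$. Leibniz's rule and $\binom kj\leq\binom{2k}{2j}$ give $\Phi^2\ll H(\phi^2)\ll\Phi$. Also $\phi\ll\Phi$, $JV\ll\eps\Phi$, and $\partial_tV=2^pb\,\Phi$.

The series $v=\sum_{k\geq1}u_kt^k/k!$ solves $\partial_tv=G(x,Ju_0+Jv)$. If $v\ll V$ up to order $k$ in $t$, then up to the same order
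\[
\partial_tv\ll\sum_\beta b^{|\beta|+1}(2\eps)^{|\beta|}\Phi=\partial_tV\,.
\]
By induction $v\ll V$. Since $\psi^{(n)}(0)\leq M_n$, the claim follows.
\end{proof}

\section{Proof of Theorems \ref{thm:abstract} and \ref{thm:pde} and additional observations}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:abstract}]
Let $\varphi\in\cD$ be a real unit vector orthogonal to $\cK_N$ in $\cD$, and put
\[
h(t):=\langle\varphi,u(t)-f^{[0]}\rangle_\cD\,.
\]
It suffices to bound $h$ uniformly in $\varphi$. By Lemma \ref{lem:disc}, $h$ extends to $D_\tau$ and satisfies the assumptions of Lemma \ref{lem:qa}. So $|h|\leq Ce^{-cT_N^2}$ on $D'$.

Given $t_1>0$, apply Lemma \ref{lem:exist} with $v=u(t_1)$ and $a=u(t_0)$, where $t_0<t_1$ is close to $t_1$. It shows that $u$ is analytic at $t_1$. Thus $u$ has a bounded holomorphic extension to a neighbourhood of any compact interval $I\subset(0,\infty)$, which we may take to contain the centre of $D'$. Apply the three-circles theorem along a fixed finite chain of discs. We get $|h|\leq Ce^{-cT_N^2}$ on a complex neighbourhood of $I$, with new constants. This proves (i).

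In case (ii), $\|u(t)-f\|_\cD+\|F(u(t))\|_\cD\leq Ce^{-\gamma t}$ for some $\gamma>0$, and so $F(f)=0$. Apply Lemma \ref{lem:exist} with $v=f$ and $a=u(t_0)$. Since $K(z)\leq2|z|$ for $\re z>1$, the flow extends to
\[
t_0+\{z:\re z>1,\ |z|<ce^{\gamma t_0/2}\}\,,
\]
with a bound independent of $t_0$. These sets are convex and symmetric about $\R$, so the extensions agree on overlaps. Their union contains $\{x+iy:x\geq x_0,\ |y|\leq x^2\}$ for some $x_0\geq1$.

The map $\chi(\zeta)=x_0+\zeta+2\zeta^{1/2}$ sends the closed right half-plane into this region. So $h\circ\chi$ is bounded and holomorphic in the half-plane, and continuous up to its boundary. By the first part of the proof it is $O(e^{-cT_N^2})$ on a fixed boundary segment around $0$. Seen from a real $\zeta\geq1$, this segment has harmonic measure at least $c/\zeta$. Therefore
\[
|h(\chi(\zeta))|\leq Ce^{-cT_N^2/\zeta}\qquad(\zeta\geq1)\,.
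\]
As $\chi(\zeta)\geq\zeta$, this proves \eqref{eq:longtime} for $t\geq\chi(1)$, and (i) covers the remaining $t$. Taking $t=1+T_N$ and adding $\|u(t)-f\|_\cD$ gives \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pde}]
\emph{Step 1: the flow.} We use the following classical facts about scalar quasilinear parabolic equations in divergence form \cite[Chapter V, \S\S1, 3, 8]{LSU}, combined with Schauder estimates. Under \eqref{eq:convex}, the equation $\partial_tu=-F(u)$ with a smooth periodic initial value has a solution in $C^\infty([0,\infty)\times\T^d)$. If this solution is bounded, so is each of its derivatives.

The function $w=\partial_tu$ solves $\partial_tw+F'(u)w=0$. This is a uniformly parabolic linear equation in divergence form, whose coefficients are the bounded entries of $D^2_yL$. By \eqref{eq:convex}, $\|w(t)\|_{L^2}\leq Ce^{-\lambda t}$. The local $L^2$--$L^\infty$ estimate \cite[Chapter III, \S8]{LSU} gives the same decay in $L^\infty$. So $u$ is bounded, with all its derivatives. By interpolation, $w=O(e^{-\gamma_0t})$ in every Sobolev norm, where $\gamma_0=\lambda/2$. The limit of $u$ is a smooth zero of $F$, hence equals $f$.

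\emph{Step 2: application of Theorem \ref{thm:abstract}.} Take $\cH=H^{2j}(\T^d)$ with an integer $j>d/4$, and $\cD=H^q(\T^d)$ with $q=2j+2$. As $\cH$ is a Banach algebra, \eqref{eq:class} makes $F:\cD\to\cH$ real-analytic. For smooth $v$, the operator $B=F'(v)$ is elliptic with smooth coefficients, and it is self-adjoint and positive definite in $L^2$. It is then also self-adjoint and positive in $\cH$, with domain $\cD$, for the equivalent scalar product $\langle B^j\cdot,B^j\cdot\rangle_{L^2}$. So smooth functions are admissible.

Let $m_n=M_n/n!$ and $\Lambda_k=k!^2\,m_{2k+q}/m_q$. This is a weight, and Lemma \ref{lem:major} gives $\|u_k\|_\cD\leq C^k\Lambda_k$. We have $(\Lambda_{k-1}/\Lambda_k)^{1/2}\geq M_{2k+q-1}/M_{2k+q}$, and $M_{n-1}/M_n$ decreases. Hence
\begin{equation}\label{eq:TN}
T_N\geq\frac12\sum_{n=1}^N\frac{M_{n-1}}{M_n}-C\,.
\end{equation}
Thus \eqref{eq:longtime} holds, and $T_N\to\infty$.

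\emph{Step 3: extrapolation to $t=\infty$.} Call \emph{exponential polynomial} a finite sum of terms $t^ne^{-\mu t}\varphi$ with $\mu>0$ and $\varphi\in C^\infty(\T^d)$. In this step $O(\cdot)$ refers to every Sobolev norm. We claim that for each $\gamma$ there is an exponential polynomial $P$ with
\begin{equation}\label{eq:FS}
y:=u-f=P+O(e^{-\gamma t})\,.
\end{equation}
This is an expansion of Foias--Saut type \cite{FS}, and we recall the argument. It holds for $\gamma=\gamma_0$ with $P=0$. Assume it for some $\gamma\geq\gamma_0$, and let $\gamma'=\gamma+\gamma_0$ and $B=F'(f)$. Then $y'+By=Q(y)$, where $Q$ vanishes to second order at $0$. Both $y$ and $P$ are $O(e^{-\gamma_0t})$, so Taylor's formula gives $Q(y)=P_1+O(e^{-\gamma't})$ with an exponential polynomial $P_1$.

Since $B$ has discrete spectrum, $P_2'+BP_2=P_1$ has an exponential polynomial solution; a resonance only raises the degree in $t$. The difference $y_1=y-P_2$ satisfies $y_1'+By_1=O(e^{-\gamma't})$. Its component in each of the finitely many eigenspaces with eigenvalue $\mu<\gamma'$ has the form $e^{-\mu t}\varphi+O(e^{-\gamma't})$. The remaining component is $O((1+t)e^{-\gamma't})$. This proves \eqref{eq:FS} for $\gamma+\gamma_0/2$, and the claim follows by induction.

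Fix $\gamma$. Choose a polynomial $\sum_{i=0}^nc_iX^i$ that equals $1$ at $X=1$ and vanishes to sufficiently high order at each $e^{-\mu}$ occurring in $P$. Then $\sum_ic_iP(t+i)=0$, and so
\[
f=\sum_{i=0}^nc_i\,u(t+i)+O(e^{-\gamma t})\,,\qquad\sum_{i=0}^nc_i=1\,.
\]
Take $t=T_N/\sqrt\gamma$, which exceeds $n+1$ for large $N$. By \eqref{eq:longtime},
\[
\dist_\cD(f,f^{[0]}+\cK_N)\leq C_\gamma\,e^{-c\sqrt\gamma\,T_N}\,,
\]
with $c$ independent of $\gamma$. By \eqref{eq:convex}, $E(h)-E(f)$ is comparable to $\|h-f\|_{H^1}^2$. So $\|f^{[N]}-f\|_{H^1}$ is at most a constant times this distance. Since $\gamma$ is arbitrary, \eqref{eq:TN} gives (i).

\emph{Step 4: necessity.} If $\sum M_{n-1}/M_n<\infty$, there is a non-zero $g\geq0$, supported in a small cube, with $|\partial^\alpha g|\leq C^{|\alpha|+1}M_{|\alpha|}$ \cite[Theorem 1.3.5]{Hor}. Take $L=\frac12|y|^2-g(x)y_0$ and $f^{[0]}=0$. All iterates are supported in the cube, whereas $f=(1-\Delta)^{-1}g$ is positive everywhere. This proves (ii).
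\end{proof}

\begin{remark}[The order of \eqref{eq:rate}]
Step 3 used the discreteness of the spectrum. Without it, the constant $c$ in \eqref{eq:rate} cannot in general be taken arbitrarily large, even for linear $F$. Let $\cH=L^2(\R,\ud p/(2\cosh\frac{\pi p}2))$, let $A$ be multiplication by $1+p^2$, and take $f=1$, $g=Af$, $f^{[0]}=0$. Here one can take $\Lambda_k=k!^2$, so $T_N\sim\log N$. The orthonormal polynomials are of Meixner--Pollaczek type, with
\[
\sum_nP_n(p)\,t^n=(1+t^2)^{-1/2}e^{p\arctan t}\,.
\]
At $p=i$ this equals $(1-it)^{-1}$, so $|P_n(i)|=1$. Every element of $f-\cK_N$ is a polynomial of degree at most $2N$ with value $1$ at $i$. By the Cauchy--Schwarz inequality, $\dist_\cH(f,\cK_N)\geq(2N+1)^{-1/2}$.
\end{remark}

\begin{remark}[One residual per step]
In the setting of Theorem \ref{thm:pde}, let $\gamma_k(t)=\sum_{j\leq k}u_jt^j/j!$. Then \eqref{eq:uk} gives
\[
u_{k+1}=-\lim_{t\to0}k!\,t^{-k}\big(F(\gamma_k(t))+\gamma_k'(t)\big)\qquad\text{in }C^\infty(\T^d)\,.
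\]
Replace the $k$-th limit by the value at some $t_k>0$, and feed the results into the recursion. By continuity of $F$, the vectors so obtained tend to $u_1,\dots,u_N$ as first $t_1\to0$, then $t_2\to0$, and so on. Thus \eqref{eq:CG} can be matched to any accuracy by a method that evaluates $F$ only $N$ times, each time in $f^{[0]}$ plus the span of the earlier residuals. It differs from scheme (B) only in where the residuals are sampled. This is a statement in exact arithmetic, and we make no claim of numerical stability.
\end{remark}

\section{Stagnation of the classical iterations}\label{sec:fail}

We now prove Theorem \ref{thm:fail}. In this section $c$, $C$ and the constants in $O(\cdot)$ are absolute, $\eta$ is small, and $\|\cdot\|$ is the norm of $L^2(\T)$. The gradient of $E=E_\eta$ is
\[
F(u)=-\big(1+\eta\,b(u')\big)u''+u\,,\qquad b(p)=(1+p^2)^{-3/2}\,.
\]
It maps mean-zero functions to mean-zero functions, and
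\begin{equation}\label{eq:hess}
\|h\|_{H^1}^2\leq E''(u)(h,h)\leq(1+\eta)\|h\|_{H^1}^2\,.
\end{equation}
On $\R$, the function $b'$ vanishes only at $0$. The function $b''(p)=(12p^2-3)(1+p^2)^{-7/2}$ satisfies $|b''|\leq3=-b''(0)$. Moreover,
\begin{equation}\label{eq:b}
|b(p+\zeta)|+|b'(p+\zeta)|\leq C(1+p^2)^{-1/2}\qquad(p\in\R,\ \zeta\in\mathbb C,\ |\zeta|\leq\tfrac12)\,.
\end{equation}

For a periodic function $h$ holomorphic in the strip $|\im z|<\delta$, let $|h|_\delta$ be the supremum of $|h|$ there, and let $\|h\|_\delta=\sup_{|y|<\delta}\|h(\cdot+iy)\|$. Cauchy's estimates hold in both norms.

We describe a configuration that reproduces itself under the iteration. Let $0<\delta\leq1\leq\nu$. Let $u$ be a function and $\cG$ a finite-dimensional space of functions, all real on $\R$, periodic, of mean zero, and holomorphic in $|\im z|<\delta$. They stand for the current iterate and the span of the earlier residuals. Put
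\[
v=u'\,,\qquad S=\max_\R|v'|\,,\qquad R=S\delta\,.
\]
We call $(u,\cG)$ a \emph{$(\delta,\nu)$-spike} if:
\begin{itemize}
\item[(S1)] $|v'|_\delta\leq2S$ and $\|v'\|_\delta^2\leq\nu SR$;
\item[(S2)] $v$ has a real zero $x_0$ with $|v'(x_0)|\geq S/2$;
\item[(S3)] $\|k''\|_\delta^2+\delta|k''|_\delta^2\leq\nu\delta^{-2}\|k\|_{H^1}^2$ for all $k\in\cG$;
\item[(S4)] $\nu^4\leq\eta^6R$.
\end{itemize}
Roughly, $v$ has an oscillation of height $R$ and width $\delta$. Note that $S\geq R\geq\eta^{-6}$.

\begin{lemma}\label{lem:res}
Let $(u,\cG)$ be a $(\delta,\nu)$-spike, $r=F(u)$, and $\sigma=1/(4S)$. Then $r$ is holomorphic in $|\im z|<\sigma$, and
\begin{gather}
cSR\leq\|r\|^2\leq C\nu SR\,,\qquad c\eta^2S^3\leq\|r\|_{H^1}^2\leq C\nu\eta^2S^3\,,\label{eq:r1}\\
\frac{cR}{\eta^2S^2}\leq\alpha_*:=\frac{\|r\|^2}{\|r\|_{H^1}^2}\leq\frac{C\nu R}{\eta^2S^2}\,,\label{eq:r2}\\
|r''|_{\sigma/2}\leq C\eta S^3\,,\qquad\|r''\|_{\sigma/2}^2\leq C\nu\eta^2S^5\,,\label{eq:r3}\\
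|\langle r,k\rangle_{H^1}|\leq C\eta\,\|r\|_{H^1}\|k\|_{H^1}\qquad(k\in\cG)\,.\label{eq:r4}
\end{gather}
On the real axis,
\begin{equation}\label{eq:r5}
r'=-\eta\,b'(v)v'^2+O(\eta^2S^2)\,,\qquad r''=-\eta\,b''(v)v'^3+O(\eta^2S^3)\,.
\end{equation}
\end{lemma}

\begin{proof}
By (S1), (S2), Cauchy's estimates and Wirtinger's inequality,
\begin{equation}\label{eq:v}
\begin{gathered}
|v|_{\delta/2}+|v''|_{\delta/2}\leq CS^2/R\,,\qquad|v'''|_{\delta/2}\leq CS^3/R^2\,,\\
\|v\|_{\delta/2}^2+\|v''\|_{\delta/2}^2\leq C\nu S^3/R\leq C\eta^6S^3\,.
\end{gathered}
\end{equation}
Since $u$ has mean zero, $\|r\|$ is comparable to $\|v'\|$. Also $|v'|\geq S/2$ on an interval of length $c\delta$. This gives the first half of \eqref{eq:r1}.

For $|y|<\sigma$ we have $|v(x+iy)-v(x)|\leq\frac12$, so $r$ is holomorphic there. Differentiating,
\begin{equation}\label{eq:rprime}
r'=-\eta\,b'(v)v'^2-(1+\eta\,b(v))v''+v\,.
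\end{equation}
Together with its derivative and \eqref{eq:v}, this gives \eqref{eq:r5} and $|r'|_\sigma\leq C\eta S^2$. On the interval $x_0+[1/S,2/S]$ we have $\frac14\leq|v|\leq2$ and $|v'|\geq S/4$. So $|r'|\geq c\eta S^2$ there, and $\|r'\|^2\geq c\eta^2S^3$.

Fix $|y|<\sigma$ and put $\varrho(x)=|v'(x+iy)|^2$. By \eqref{eq:v}, $\varrho\leq2v'^2+CS^2/R^2$ on $\R$. Using \eqref{eq:b} and integrating by parts,
\begin{align*}
\int_\T\big|b'(v)v'^2\big|^2(x+iy)\,\ud x&\leq C\int_\T\frac{v'^2\varrho}{1+v^2}\,\ud x+\frac{CS^2}{R^2}\int_\T\varrho\,\ud x\\
&=-C\int_\T\arctan(v)\,(v'\varrho)'\,\ud x+\frac{CS^2}{R^2}\int_\T\varrho\,\ud x\\
&\leq\frac{CS^2}R\Big(\|v'\|^2+\int_\T\varrho\,\ud x\Big)\,.
\end{align*}
Insert this in \eqref{eq:rprime} and use \eqref{eq:v}. For general $y$ we get $\|r'\|_\sigma^2\leq C\nu\eta^2S^3$. For $y=0$, since $S^3\leq CS^2R^{-1}\|r\|^2$, we get $\|r'\|^2\leq C\eta^2S^2R^{-1}\|r\|^2$. As $\|r\|\leq\|r'\|$, this completes \eqref{eq:r1} and \eqref{eq:r2}. Cauchy's estimates give \eqref{eq:r3}.

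Finally, by (S3),
\[
|\langle r,k\rangle_{H^1}|\leq2\|r\|\,\|k''\|\leq2\delta^{-1}\sqrt{\alpha_*\nu}\,\|r\|_{H^1}\|k\|_{H^1}\,.
\]
Here $\delta^{-1}\sqrt{\alpha_*\nu}\leq C\nu/(\eta\sqrt R)\leq C\eta$ by \eqref{eq:r2} and (S4).
\end{proof}

\begin{lemma}\label{lem:step}
There are absolute constants $c_0,C_0>0$ with the following property. In the situation of Lemma \ref{lem:res}, let $\cG_+=\cG+\R r$ and
\begin{equation}\label{eq:step}
u_+=u-\alpha r+k\,,\qquad\tfrac12\alpha_*\leq\alpha\leq2\alpha_*\,,\quad k\in\cG\,,\quad\|k\|_{H^1}\leq\alpha\|r\|_{H^1}\,.
\end{equation}
Then $(u_+,\cG_+)$ is a $(\delta_+,\nu_+)$-spike with $\delta_+=c_0/S$ and $\nu_+=C_0\nu$, and
\begin{equation}\label{eq:Rplus}
cR/\eta\leq R_+\leq C\nu R/\eta\,.
\end{equation}
The quantity $\omega:=\nu^2R\delta$ satisfies
\begin{equation}\label{eq:omega}
\|u_+-u\|_{H^1}^2\leq C\eta^{-2}\omega\,,\qquad\omega_+\leq\omega/4\,.
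\end{equation}
\end{lemma}

\begin{proof}
Put $P=\alpha\eta S^2$. By \eqref{eq:r2}, $cR/\eta\leq P\leq C\nu R/\eta$. By \eqref{eq:r1}, $\|k\|_{H^1}\leq CP\sqrt{\nu/S}$. Then (S3), (S4) and the inequality $\max_\R|k'|^2\leq2\|k'\|\|k''\|$ give
\begin{equation}\label{eq:k}
|k''|_\delta=O(\eta PS)\,,\qquad\|k''\|_\delta=O(\eta P\sqrt S)\,,\qquad\max_\R|k'|=O(\eta P)\,.
\end{equation}
So by \eqref{eq:r5}, on the real axis
\begin{equation}\label{eq:vplus}
v_+=v+\frac P{S^2}\,b'(v)v'^2+O(\eta P)\,,\qquad v_+'=\frac P{S^2}\,b''(v)v'^3+O(\eta PS)\,.
\end{equation}
Let $\Sigma=S^{-3}\max_\R|b''(v)v'^3|$, attained at $x_1$. By (S2), $\frac38\leq\Sigma\leq3$, and by \eqref{eq:vplus}
\[
S_+=PS\,(\Sigma+O(\eta))\,.
\]

\emph{Proof of \textup{(S2)}.} Put $\theta=v'(x_1)/S$. Then $3|\theta|^3\geq\Sigma$, so $\frac12\leq|\theta|\leq1$. Also $|b''(v(x_1))|\geq\frac38$, so $|v(x_1)|\leq C$. By \eqref{eq:v}, $v'=S(\theta+O(\eta))$ within distance $O(1/S)$ of $x_1$. Hence $v$ has a zero $x_2=x_1+O(1/S)$. For $|\xi|\leq1$, \eqref{eq:vplus} becomes
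\begin{align*}
v_+(x_2+\xi/S)&=P\big(\theta^2b'(\theta\xi)+O(\eta)\big)\,,\\
v_+'(x_2+\xi/S)&=PS\big(\theta^3b''(\theta\xi)+O(\eta)\big)\,.
\end{align*}
Since $b'(0)=0$ and $b''(0)=-3$, the first expression vanishes at some $\xi=O(\eta)$. There $|v_+'|\geq PS(3|\theta|^3-C\eta)\geq S_+/2$.

\emph{Proof of \textup{(S1)}.} By \eqref{eq:r3} and \eqref{eq:k}, $|v_+'|_{\sigma/2}\leq CS_+$, and so $|v_+''|_{\sigma/4}\leq CSS_+$. For a small absolute $c_0\leq1/16$ it follows that $|v_+'|_{\delta_+}\leq2S_+$. Fix this $c_0$. Then $R_+=c_0S_+/S$ is comparable to $P$, which proves \eqref{eq:Rplus}. Again by \eqref{eq:r3} and \eqref{eq:k},
\[
\|v_+'\|_{\delta_+}^2\leq C\nu P^2S\leq C\nu S_+R_+\,.
\]

\emph{Proof of \textup{(S3)} and \textup{(S4)}.} On $\cG$, (S3) remains true with $\delta_+\leq\delta$ in place of $\delta$. For $r$, \eqref{eq:r3} and \eqref{eq:r1} give
\[
\|r''\|_{\delta_+}^2+\delta_+|r''|_{\delta_+}^2\leq C\nu\eta^2S^5\leq C\nu\delta_+^{-2}\|r\|_{H^1}^2\,.
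\]
By \eqref{eq:r4}, the same inequality holds on $\cG_+$ with a larger absolute constant. So (S1) and (S3) hold for a suitable $C_0\geq1$. For small $\eta$, \eqref{eq:Rplus} gives $R_+\geq C_0^4R$, whence (S4).

Last, by \eqref{eq:r1},
\[
\|u_+-u\|_{H^1}^2\leq16\,\|r\|^4/\|r\|_{H^1}^2\leq C\eta^{-2}\nu^2R^2/S=C\eta^{-2}\omega\,.
\]
By \eqref{eq:Rplus} and (S4), $\omega_+/\omega\leq C\nu/(\eta R)\leq\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
\emph{The initial guess.} By density we may assume that $\bar u$ is a trigonometric polynomial. Put
\[
f^{[0]}=\bar u-\frac am\sum_{j=1}^m\frac{\cos jx}j\,,\qquad\delta=\frac1m\,,\qquad\nu=20\,,\qquad\cG=\{0\}\,.
\]
Then $v=\bar u'+\frac am\sum_{j\leq m}\sin jx$. Let $m\to\infty$ with $a>0$ fixed. We have $S\sim am/2$ and $R\to a/2$, and
\[
|v'|_\delta\leq(\cosh1+o(1))\,S\,,\qquad\|v'\|_\delta^2\leq\big(\tfrac{4\pi}3\cosh2+o(1)\big)SR\,.
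\]
So (S1) holds for large $m$. Next, $v(\xi/m)\to\bar u'(0)+a\int_0^1\sin(s\xi)\,\ud s$ locally in $C^1$. For large $a$ the limit has a simple zero near $\xi=0$, with slope at least $a/3$. This gives (S2). Condition (S3) is trivial, and (S4) holds for large $a$. Fix such an $a$. For large $m$, then, $(f^{[0]},\{0\})$ is a spike, and both $\omega$ and $\|f^{[0]}-\bar u\|_{H^1}$ tend to $0$ as $m\to\infty$.

Let $\cG_N=\spn\{r_0,\dots,r_{N-1}\}$. We show by induction that $(h^{[N]},\cG_N)$ is a spike and that the step from it has the form \eqref{eq:step}. By Lemma \ref{lem:step}, only the second assertion needs proof. Write $u=h^{[N]}$ and $r=r_N$.

\emph{Scheme \textup{(B)}.} Here $r$ is $L^2$-orthogonal to $\cG_N$. For $\alpha\in\R$ and $k\in\cG_N$ put $s=\alpha/\alpha_*$ and $t=\|k\|_{H^1}/(\alpha_*\|r\|_{H^1})$. By \eqref{eq:hess} and \eqref{eq:r4},
\[
E(u-\alpha r+k)-E(u)=\tfrac12\alpha_*\|r\|^2\big(-2s+(1+O(\eta))(s^2+t^2)\big)\,.
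\]
Comparison with $(s,t)=(1,0)$ shows that the minimiser has $(s-1)^2+t^2=O(\eta)$. So \eqref{eq:step} holds.

\emph{Scheme \textup{(A)}.} We add to the induction the inequality
\begin{equation}\label{eq:dir}
\|d_N+r_N\|_{H^1}\leq\tfrac14\|r_N\|_{H^1}\,,
\end{equation}
which is trivial for $N=0$. Exact line search gives $\langle r_N,d_N\rangle_{L^2}=-\|r_N\|^2$. By \eqref{eq:hess} and \eqref{eq:dir}, the step length $\alpha$ lies between $\frac{16}{25(1+\eta)}\alpha_*$ and $\frac{16}9\alpha_*$. So \eqref{eq:step} holds with $k=\alpha(d_N+r_N)\in\cG_N$. Now apply \eqref{eq:r1} to both spikes, and use $S_+/S=R_+/c_0$, \eqref{eq:Rplus} and (S4):
\[
\frac{|\beta_{N+1}|\,\|d_N\|_{H^1}}{\|r_{N+1}\|_{H^1}}\leq C\,\frac{\nu S_+R_+}{SR}\cdot\frac{\sqrt\nu\,S^{3/2}}{S_+^{3/2}}\leq\frac{C\nu^{3/2}R_+^{1/2}}R\leq\frac{C\nu^2}{\sqrt{\eta R}}\leq\frac14\,.
\]
This is \eqref{eq:dir} for $N+1$.

In both schemes, \eqref{eq:omega} now gives
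\[
\sum_{N\geq0}\|h^{[N+1]}-h^{[N]}\|_{H^1}\leq C\eta^{-1}\sqrt\omega\,,
\]
where $\omega$ refers to the initial spike. Taking $m$ large completes the proof.
\end{proof}

\end{document}
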